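# A short proof of the regret bounds for the biobjective multiarmed bandit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tekin showed that the algorithm ALEX for the biobjective multiarmed bandit has, with high probability, bounded gap-dependent regret and $\tilde O(\sqrt T)$ gap-independent regret. We give a short, self-contained proof of both theorems. Each arm is assigned one effective gap, and one inequality relates this gap to the number of times the arm is selected. Solving the inequality takes one line and gives the gap-dependent bounds with their original constants. Summing it over the arms gives the gap-independent bounds, with the leading constant reduced from $4\sqrt2$ to $2$.

**Key words:** Multiarmed bandit, biobjective learning, lexicographic optimality, regret analysis

## 1. Introduction

In the multiarmed bandit (MAB), a learner repeatedly chooses among arms with unknown expected rewards. Some applications have two goals of unequal importance. A secondary user of a radio channel, for instance, must first avoid interference and only then seek throughput. Tekin [1] modeled such problems as a biobjective MAB in which a loss of $\epsilon$ is tolerated in the first objective. That work introduces the algorithm ALEX and bounds its gap-dependent and gap-independent regret [1, Theorems 1 and 2].

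In this paper, we prove both theorems for the same algorithm under the same assumptions. Everything follows from one statement: with high probability, whenever an arm $a$ has been selected $m\ge1$ times,

$$(m-1)\,g_a\le 2\sqrt{m\log(Dm)}.$$

Here, $g_a$ is an effective gap that covers both objectives and both selection rules of ALEX, and $D$ depends only on the number of arms and the confidence level. No result from the bandit literature is assumed. The only probabilistic tools are a Gaussian integral and optional stopping at a bounded time.

## 2. Related work

The closest work is [1], which contains the only earlier proof of these theorems that we know. It follows the analysis of UCB($\delta$) by Abbasi-Yadkori et al. [2], from which it imports a concentration inequality. It also imports a lemma of Antos et al. [3] to solve logarithmic inequalities.

Several ingredients below are known. Bounding the gap of a selected arm by the width of its confidence interval is the standard upper confidence bound (UCB) argument [4], and the comparisons that adapt it to ALEX come from [1, Lemmas 3–5]. Deriving both kinds of regret bound from the last selection of each arm appears in Slivkins [5, Chapter 1], for scalar rewards and a horizon-dependent width. Our Lemma 1 is the confidence bound of [2], proved as there by the Gaussian mixture of Robbins and Siegmund [6] and the maximal inequality of Ville [7].

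Krishnamurthy [8] gives a short general analysis of optimistic algorithms. It assumes a concentration bound with a different width and excludes gap-independent regret. Other algorithms for lexicographic objectives are studied in [9, 10]. In particular, a maximum of gaps over objectives occurs in [9], for learners with prior knowledge of the optimal rewards.

Our contribution is the reduction of ALEX to the single inequality above, together with an identity that solves it with the required constants. Table 1 shows what this removes.

**Table 1.** Comparison of the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Confidence intervals | Imported from [2] | Proved directly |
| Selection rules | Three lemmas and a partition of the rounds that is carried through both theorems | One inequality per arm |
| Bounding the counters | Three uses of a lemma imported from [3] | One completed square |
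| Gap-independent regret | A second analysis, with sums of widths over rounds and an integral comparison | The same inequality, summed over arms |

## 3. Problem formulation

This section recalls the setting of [1]. The superscripts $1$ and $2$ on rewards, gaps, confidence bounds, and regrets denote objectives.

### 3.1. System model

In round $t=1,2,\ldots$, the learner selects an arm $a(t)$ from a finite set $\mathcal A$. It then observes $r^i(t)=\mu^i_{a(t)}+\kappa^i(t)$ for $i\in\{1,2\}$, where the means $\mu_a^i$ are unknown. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the first $t-1$ rounds and $a(t)$. In [1], the noise is independent over rounds and conditionally 1-sub-Gaussian. We use this only in the form

$$\mathrm E\big[e^{\lambda\kappa^i(t)}\mid\mathcal F_t\big]\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R. \tag{1}$$

### 3.2. Approximate lexicographic optimality

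Let $a_*$ maximize $\mu_a^2$ among the arms that maximize $\mu_a^1$, and write $\mu_*^i:=\mu^i_{a_*}$. For $\epsilon>0$, the gaps of arm $a$ are

$$\Delta^1_{a,\epsilon}:=\max\{0,\mu^1_*-\mu^1_a-\epsilon\},\qquad \Delta^2_a:=\max\{0,\mu^2_*-\mu^2_a\}.$$

An arm is $\epsilon$ lexicographic optimal when both gaps vanish. Let $\mathcal S_i$ be the set of arms with a positive gap in objective $i$, and let $\Delta^i_{\max}$ be the largest gap in that objective.

### 3.3. Regret definition

Let $N_a(t)$ count the selections of $a$ before round $t$. For a horizon $T\ge1$, write $m_a:=N_a(T+1)$, so that $\sum_a m_a=T$. The two components of the regret are

$$\mathrm{Reg}^1_\epsilon(T):=\sum_{a\in\mathcal S_1}m_a\Delta^1_{a,\epsilon},\qquad \mathrm{Reg}^2(T):=\sum_{a\in\mathcal S_2}m_a\Delta^2_a. \tag{2}$$

## 4. The learning algorithm

The inputs of ALEX are $\epsilon>0$ and $\delta\in(0,1]$. Put

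$$D:=\frac{4e|\mathcal A|^2}{\delta^2},\qquad h(m):=\sqrt{m\log(Dm)}\quad(m\ge1).$$

Since $\log(Dm)=1+2\log(2|\mathcal A|\sqrt m/\delta)$, the uncertainty term of [1, Eq. (2)] is exactly

$$c_a(t)=\frac{h(N_a(t)+1)}{N_a(t)}, \tag{3}$$

with $c_a(t)=\infty$ when $N_a(t)=0$. Let $\hat\mu^i_a(t)$ be the average reward of $a$ in objective $i$ before round $t$, initially $0$. The confidence bounds are $u_a^i(t):=\hat\mu_a^i(t)+c_a(t)$ and $l_a^i(t):=\hat\mu_a^i(t)-c_a(t)$. We omit $t$ when the round is fixed.

In each round, ALEX finds an arm $b$ that maximizes $u^1_b$ and applies one of two rules. The way ties are broken does not matter below.

- **Rule 1.** If $c_b>\epsilon/3$, select $b$.
- **Rule 2.** Otherwise, call $a$ a candidate if $u^1_a\ge l^1_b-\epsilon/3$, and select a candidate that maximizes $u^2_a$.

## 5. Regret analysis

Let $\mathcal E$ be the event that $l_a^i(t)\le\mu_a^i\le u_a^i(t)$ for all $a$, $i$, and $t$. The first lemma shows that this event is likely.

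**Lemma 1** $\Pr(\mathcal E)\ge1-\delta$.

**Proof** Let $X_{a,i}(t):=N_a(t)(\hat\mu^i_a(t)-\mu^i_a)$ be the total noise received from arm $a$ in objective $i$ before round $t$. By Eq. (1), $\exp(\lambda X_{a,i}(t)-\lambda^2N_a(t)/2)$ is a nonnegative $(\mathcal F_t)$-supermartingale for every $\lambda$. Integrate over $\lambda$ against the standard normal density and sum over $a$ and $i$. By Tonelli's theorem, the result

$$W(t):=\sum_{a,i}\frac{1}{\sqrt{N_a(t)+1}}\exp\left(\frac{X_{a,i}(t)^2}{2(N_a(t)+1)}\right)$$

is a nonnegative supermartingale, and $W(1)=2|\mathcal A|$.

Let $\tau$ be the first round in which $W>\sqrt D$. Optional stopping gives $\sqrt D\,\Pr(\tau\le t)\le\mathrm E[W(\min\{\tau,t\})]\le2|\mathcal A|$ for all $t$, so $\Pr(\tau<\infty)\le\delta$. If $\tau=\infty$, every summand of $W(t)$ stays at most $\sqrt D$. This means $|X_{a,i}(t)|\le h(N_a(t)+1)$, which implies $\mathcal E$ by Eq. (3). □

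Next, we define the *effective gap* of arm $a$ as

$$g_a:=\max\big\{\Delta^1_{a,\epsilon},\ \min\{\Delta^2_a,\,2\epsilon/3\}\big\}.$$

The following lemma is the only place where the selection rules are used.

**Lemma 2** *On $\mathcal E$, if ALEX selects arm $a$ at least $m\ge1$ times, then*

$$(m-1)\,g_a\le2h(m). \tag{4}$$

**Proof** The case $m=1$ is trivial. For $m\ge2$, consider the round of the $m$th selection of $a$. In this round $c_a=h(m)/(m-1)$, so we must show that $g_a\le2c_a$. On $\mathcal E$, we have $\mu_a^i+2c_a\ge u_a^i$ and

$$u^1_b\ge u^1_{a_*}\ge\mu^1_*\ge\mu^1_b\ge l^1_b. \tag{5}$$

Under Rule 1, $a=b$, so $\mu^1_a+2c_a\ge\mu^1_*$ and $2c_a>2\epsilon/3$. Under Rule 2, $c_b\le\epsilon/3$ and Eq. (5) makes $a_*$ a candidate, so

$$\mu^1_a+2c_a\ge u^1_a\ge u^1_b-2c_b-\epsilon/3\ge\mu^1_*-\epsilon,\qquad \mu^2_a+2c_a\ge u^2_a\ge u^2_{a_*}\ge\mu^2_*.$$

In both cases, $g_a\le2c_a$. □

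To solve Eq. (4) for $m$, define for $g>0$

$$f(g):=3+\frac{16}{g^2}\log\frac{4e^{1/2}|\mathcal A|}{g\delta}=3+\frac{8}{g^2}\log\frac{4D}{g^2}.$$

**Lemma 3** *If $m\ge1$, $g>0$, and $(m-1)g\le2h(m)$, then $m\le f(g)$. In particular, $f(g)\ge1$ for all $g>0$.*

**Proof** With $x:=g^2/4$, the hypothesis reads $\log(Dm)\ge x(m-1)^2/m$. Also, $\log(mx)\le mx/e\le 7mx/16$. Hence,

$$f(g)=3+\frac2x\big(\log(Dm)-\log(mx)\big)\ge3+\frac{2(m-1)^2}{m}-\frac{7m}{8}=m+\frac{(m-4)^2}{8m}\ge m.$$

For the last claim, take $m=1$. □

Lemmas 2 and 3 show that on $\mathcal E$, for every horizon and every arm,

$$m_a\le f(g)\quad\text{whenever }0<g\le g_a. \tag{6}$$

This includes $m_a=0$, because $f\ge1$.

To pass to expectations, note that the regret in objective $i$ never exceeds $T\Delta^i_{\max}$. If it is bounded on $\mathcal E$ by a constant $R\ge0$, then by Lemma 1 its expectation is at most

$$R+\delta T\Delta^i_{\max}. \tag{7}$$

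We first obtain the gap-dependent bounds. With $f$ written out, they are exactly Eqs. (13)–(16) of [1].

**Theorem 1** *With probability at least $1-\delta$, ALEX satisfies, simultaneously for all $T\ge1$,*

$$\mathrm{Reg}^1_\epsilon(T)\le\sum_{a\in\mathcal S_1}\Delta^1_{a,\epsilon}\,f(\Delta^1_{a,\epsilon}),\qquad \mathrm{Reg}^2(T)\le\sum_{a\in\mathcal S_2}\Delta^2_a\,f\big(\min\{\Delta^2_a,2\epsilon/3\}\big).$$

*For $\delta=1/T$, the expected regrets satisfy the same bounds with $\Delta^1_{\max}$ and $\Delta^2_{\max}$ added, respectively.*

**Proof** On $\mathcal E$, substitute Eq. (6) into Eq. (2), with $g=\Delta^1_{a,\epsilon}$ in the first sum and $g=\min\{\Delta^2_a,2\epsilon/3\}$ in the second. Lemma 1 gives the probability, and Eq. (7) gives the expectations. □

The gap-independent bounds come next. They imply Eqs. (22)–(25) of [1], which have the same additive terms and the leading constant $4\sqrt2$ in place of $2$.

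**Theorem 2** *Let $B_{T,\delta}:=\sqrt{1+2\log(2|\mathcal A|T^{1/2}/\delta)}=\sqrt{\log(DT)}$. With probability at least $1-\delta$, ALEX satisfies, simultaneously for all $T\ge1$,*

$$\mathrm{Reg}^1_\epsilon(T)\le2B_{T,\delta}\sqrt{|\mathcal S_1|T}+|\mathcal S_1|\Delta^1_{\max},$$

$$\mathrm{Reg}^2(T)\le2B_{T,\delta}\sqrt{|\mathcal S_2|T}+\left(3+\frac{36}{\epsilon^2}\log\frac{6e^{1/2}|\mathcal A|}{\epsilon\delta}\right)|\mathcal S_2|\Delta^2_{\max}.$$

*For $\delta=1/T$, the expected regrets satisfy the same bounds with $\Delta^1_{\max}$ and $\Delta^2_{\max}$ added, respectively.*

**Proof** The factor in parentheses equals $f(2\epsilon/3)\ge1$. On $\mathcal E$, Eq. (4) and $m_a\le T$ give

$$m_a\,g\le2B_{T,\delta}\sqrt{m_a}+g\quad\text{whenever }0\le g\le g_a, \tag{8}$$

which also holds trivially for $m_a=0$. Consequently,

$$m_a\Delta^1_{a,\epsilon}\le2B_{T,\delta}\sqrt{m_a}+\Delta^1_{\max},\qquad m_a\Delta^2_a\le2B_{T,\delta}\sqrt{m_a}+f(2\epsilon/3)\,\Delta^2_{\max}.$$

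The first inequality follows from Eq. (8) with $g=\Delta^1_{a,\epsilon}$. The second follows from Eq. (8) with $g=\Delta_a^2$ if $\Delta^2_a\le2\epsilon/3$, and from Eq. (6) with $g=2\epsilon/3$ otherwise.

Sum over $\mathcal S_1$ and $\mathcal S_2$, respectively, and apply the Cauchy–Schwarz inequality $\sum_{a\in\mathcal S_i}\sqrt{m_a}\le\sqrt{|\mathcal S_i|T}$. Lemma 1 and Eq. (7) complete the proof. □

## 6. Conclusion

We derived all the regret bounds of [1] from Eq. (4), with equal or smaller constants. Once the effective gap is defined, the two objectives and the two selection rules need no separate accounting over rounds.

Working with the final count $m_a$ also settles a small point in the original argument. Eq. (17) of [1] bounds the counter just before a selection, whereas the regret involves the counter just after it. Read literally, that step gives the additive constant $4$ in $f$. Lemma 3 shows that the stated constant $3$ is correct.
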